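# Instability of Scale-Invariant Rational Iterative Schemes on Random Polynomials of High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** The members of a family of iterative methods are usually selected by their stability on quadratic polynomials. We prove that this property is lost on most polynomials of high degree. Let the coefficients of a complex polynomial of large degree $d$ be uniformly distributed in a ball or a polydisk. Then every fixed, locally convergent, scale-invariant rational multipoint scheme without memory has at least $cd$ strange attracting cycles, except with probability $e^{-cd}$. Suppose also that the scheme is defined on $e^z$ and acts on it as $z\mapsto z-h$ with $\operatorname{Re}h>0$, as the methods of Newton, Halley, Jarratt and Ostrowski do. Then, with probability tending to one, strange cycles attract a fixed positive proportion of the seeds in $|z|<2$. For each four-term optimal family of Cordero, Reyes, Torregrosa and Vassileva, with probability tending to one, no complex value of the parameter is stable. Finally, for independent roots with a bounded, compactly supported density, the probability of stability tends to zero for explicit classes of one-point and two-point schemes that contain the four methods named above.

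**Keywords:** iterative methods; stability; periodic orbits; random polynomials; parameter plane; dynamical plane.

## 1. Introduction and Preliminary Concepts

Most nonlinear equations can only be solved by iteration, and many multipoint methods are available for this purpose. They often come in families whose members have the same order and cost, and which are compared through their dependence on the seed.

Cordero, Reyes, Torregrosa and Vassileva [4] study the Jarratt-type class

$$
y=x-\frac23\frac{f(x)}{f'(x)},\qquad T_f(x)=x-H(\mu)\frac{f(x)}{f'(x)},\qquad \mu=\frac{f'(x)}{f'(y)},\tag{1}
$$

which has optimal order four when $H(1)=1$ and $H'(1)=H''(1)=3/4$. For distinct integers $k_0,\dots,k_3$, the weights $\sum\alpha_i\mu^{k_i}$ with these properties form a *four-term family*, with parameter $\gamma=\alpha_3$. The family analysed in detail in [4] is

$$
H_\gamma(\mu)=1+\frac34\sigma+\frac98\sigma^2+\gamma\frac{\sigma^3}{1-\sigma},\qquad \sigma=1-\frac1\mu .\tag{2}
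$$

Its best members are chosen from a parameter plane computed on quadratic polynomials, as is customary (see also [3]). This raises two questions. How often does a member chosen in this way remain stable on a harder equation? When it does not, can stability be restored by changing $\gamma$?

Some failures are known to be unavoidable. Newton's method fails on an open set of cubics (Curry et al. [5]), and in degree $d$ it can have $d-2$ attracting cycles that are not roots (Hurley [8]). McMullen [13] proved that no rational purely iterative algorithm is generally convergent in degree $d\ge4$. Failure of general convergence has since been established for the Weierstrass and Ehrlich–Aberth methods [15,6]. These results do not say what proportion of the polynomials of high degree is affected, and the good performance of Newton's method on average [1] and in large experiments [16] might suggest that it is small. To our knowledge its limit was not known even for Newton's method. We show that it tends to one.

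A cycle of $T_f$ is *strange* if it is not a zero of $f$. As in [4], this includes the fixed point at infinity. A scheme is *stable on* a polynomial $p$ if the seeds that converge to a root are dense in $\mathbb C$. This holds whenever all free critical points converge to roots, which is the criterion of [4], and it fails if there is a strange attracting cycle.

An *algebraic family* is a family of rational maps of fixed degree at least two, parametrized algebraically by an irreducible quasi-projective variety.

**Theorem 1.** [13] *If the periods of the attracting cycles in an algebraic family are bounded, then either all its members are Möbius conjugate or all are Lattès maps. Lattès maps have no attracting cycles.*

A *polynomial with random coefficients* is $p(z)=\sum_{k=0}^d a_kz^k$, where the $a_k$ are independent and either all standard complex Gaussian or all uniform in $|a|\le\sqrt2$. Our schemes do not change when $p$ is multiplied by a constant. The two laws therefore amount to normalized volume on a ball and on a polydisk of coefficients. The polydisk is, for monic polynomials, the model of Smale [17].

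**Theorem 2.** [11] *For both laws, every real $L$-Lipschitz function $X$ of $(a_0,\dots,a_d)$ satisfies, with absolute constants,*

$$
\mathbb P(X\le \mathbb EX-t)\le e^{-ct^2/L^2}\quad(t>0),\qquad \operatorname{Var}X\le C\,\mathbb E|\nabla X|^2 .
$$

The uniform case follows from the Gaussian one through the Lipschitz map $re^{i\theta}\mapsto\sqrt{2(1-e^{-r^2})}\,e^{i\theta}$.

Three ideas are borrowed from other settings. The scale $1/d$ near the unit circle is classical for random coefficients [9]. Combining a local pattern of positive probability with concentration is the strategy of Nazarov and Sodin for nodal domains [14]. The local description of $p'/p$ for independent roots comes from work on the pairing of zeros and critical points [7,10].

In Section 2 we define the schemes and construct functions on which they fail robustly. Section 3 treats random coefficients: the number of strange attractors for every scheme (Theorem 5), the whole parameter plane of each four-term family (Theorem 6), and the area of the failing seeds when $\operatorname{Re}h>0$ (Theorem 7). Section 4 treats random roots for a smaller class of schemes, and Section 5 contains the conclusions. Throughout, $d$ is large, and $c,C$ are positive constants that do not depend on $d$.

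## 2. Construction of Strange Attractors

For an entire function $f$ and a point $x$, put

$$
u=\frac{f(x)}{f'(x)},\qquad g(s)=\frac{f(x-su)}{f(x)} .
$$

A *scheme* is a rule $T_f(x)=x-W[g]\,u$. The number $W[g]$ is obtained from complex constants by a fixed finite sequence of arithmetic operations and of evaluations of $g$ or its derivatives at previously computed numbers. We assume local convergence in the following weak form: for some $n\ge4$ and all $p$ in a nonempty Zariski open set of polynomials of degree $n$, the rational map $T_p$ is defined and the roots of $p$ are attracting fixed points.

Newton's method is $W=1$. Class (1) is $W=H(-1/g'(2/3))$, with $H$ rational and $H(1)=1$. The methods of Ostrowski, Chun and Kung–Traub that are compared in [4] belong to the class

$$
y=x-u,\qquad T_f(x)=x-K\big(f(y)/f(x)\big)\,u,\tag{3}
$$

with $K$ rational and $K(0)=1$. Their weights are $\frac{1-t}{1-2t}$, $1+t+2t^2$ and $\frac{1-t+t^2}{(1-t)^2}$. The definition also allows any number of nested steps.

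Every scheme satisfies the Scaling Theorem: $T_{\kappa f\circ A}=A^{-1}\circ T_f\circ A$ for invertible affine $A$ and $\kappa\ne0$.

We call $x$ *ordinary* for $f$ if no division by zero occurs in computing $T_f(x)$. In particular, $f(x)\neq0$. A *trap* is an attracting cycle made of ordinary points, so every trap is strange. A compact set is *trapped* if the orbits of its points consist of ordinary points and converge to one trap. We write $\|f\|_M=\max_{|z|\le M}|f(z)|$ and give the space of entire functions the topology of these norms.

**Lemma 1.** *Let $\Phi$ be an entire function with an ordinary point $x$.*

*(i) There are $M,\delta,C$ such that, if $\|f-\Phi\|_M<\delta$ and $|z-x|<\delta$, then $z$ is ordinary for $f$ and $|T_f(z)-T_\Phi(z)|\le C\|f-\Phi\|_M$.*

*(ii) The points that are not ordinary for $\Phi$ form a closed countable set.*

*(iii) If $\Phi$ has a trap, there are $M,\delta$ such that every $f$ with $\|f-\Phi\|_M<\delta$ has a trap in $|z|<M$. The functions for which a given compact set is trapped form an open set.*

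**Proof.** By induction on the operations and Cauchy's estimates, each computed quantity is Lipschitz in $(f,z)$ near $(\Phi,x)$ and holomorphic in $z$. This gives (i).

For (ii), suppose that the quantities computed so far are holomorphic outside a closed countable set. The complement of that set is connected, and the next divisor does not vanish at $x$. Its zeros are therefore isolated in the complement, and the induction continues.

For (iii), choose small closed disks around the points of the trap, each mapped by $T_\Phi$ into the interior of the next. By (i), $T_f$ has the same property. By the Schwarz lemma it has a trap that attracts these disks. A trapped compact set enters their interiors after a bounded number of steps, and by (i) this also persists. □

**Theorem 3.** *For every scheme there is a polynomial with a trap.*

**Proof.** We prove a more general statement. Let $f_\lambda$, $\lambda\in\mathbb C^k$, be a family for which all computed quantities are rational in $(\lambda,x)$ and no divisor vanishes identically. Write $T_\lambda=T_{f_\lambda}$. Suppose that, on a nonempty Zariski open set $V$, the maps $T_\lambda$ have constant degree, have at least two attracting fixed points, and are not all conjugate. We claim that some $f_\lambda$ has a trap.

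The pairs $(\lambda,x)$ with $x=\infty$ or $x$ not ordinary lie in a hypersurface $\Sigma\subset V\times\widehat{\mathbb C}$. For each irreducible component of $\Sigma$ on which an identity $T_\lambda^m(x)=x$ holds, fix one such $m$. Let $m_0$ bound these finitely many numbers.

By Theorem 1, some $T_\lambda$ has an attracting cycle of exact period $m>m_0$. Its points move holomorphically with $\lambda$ and keep that period. If the graph of one of them lay in $\Sigma$, it would be Zariski dense in a component. That component would satisfy $T_\lambda^m(x)=x$, and the period would then be at most $m_0$. Hence the cycle avoids $\Sigma$ for most nearby $\lambda$, and the claim follows.

Apply the claim to the polynomials of degree $n$ in the definition of a scheme. If all the maps $T_p$ were conjugate, the cross-ratio of four roots would take only finitely many values, because the roots are fixed points. This is impossible. □

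### 2.1. Quadratic Polynomials with an Exponential Factor

In Section 4 we need a trap for a function with only two zeros. A scheme may be stable on $z(z-1)$, but the usual ones are not stable on all the functions

$$
f_\lambda(z)=z(z-1)e^{\lambda z},\qquad\lambda\neq0 .
$$

**Theorem 4.** *Some $f_\lambda$ has a trap in each of the following cases:*

*(i) $W$ is a quotient of polynomials in $g''(0),\dots,g^{(m)}(0)$, its denominator vanishes neither at $g=1-s$ nor at $g=e^{-s}$, $W[1-s]=1$, and $W[e^{-s}]\ne0$;*

*(ii) the scheme is (1) and $H$ has a simple zero in $\mathbb C\setminus\{0\}$;*

*(iii) the scheme is (3) and $K$ has a simple zero in $\mathbb C$.*

**Proof.** (i) The map $T_\lambda$ is rational in $(\lambda,z)$ and has superattracting fixed points at $0$ and $1$. At infinity,

$$
T_\lambda(z)=z-W[e^{-s}]/\lambda+O(1/z),
$$

so the maps $T_\lambda$ are distinct. A conjugacy from $T_\lambda$ to a given map sends $0,1,\infty$ to fixed points of that map, which leaves finitely many possibilities. Thus only finitely many $T_\lambda$ lie in each conjugacy class, and the claim in the proof of Theorem 3 applies.

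(ii), (iii) Write the scheme as $x-K(t(x))u(x)$. In case (ii) this means $t=1/\mu$ and $K(t)=H(1/t)$. Let $t_0$ be the simple zero of $K$, and take

$$
f(x)=e^{-ax}\big(1+(a-1)x+bx^2\big).
$$

Then $u(0)=-1$ and $L:=f''(0)=2a-a^2+2b$. If $t(0)=t_0$, the origin is an ordinary fixed point with multiplier $1+K'(t_0)t'(0)$.

In case (ii), the equation $t(0)=t_0$ gives

$$
b=\frac{9+6a(a-1)-9t_0e^{2a/3}}{4(3-a)},\qquad t'(0)=t_0L-\frac{1+2L}{3}f''(2/3).
$$

As $a\to-\infty$ we have $L\sim-a^2$ and $f''(2/3)\sim a^2e^{-2a/3}$, so $t'(0)\to\infty$. In case (iii) it gives $b=t_0e^a-a$ and $t'(0)=t_0+Lf'(1)\sim a^3e^{-a}$.

In both cases the multiplier is a nonconstant meromorphic function of $a\in\mathbb C$. By Liouville's theorem it takes values of modulus less than one. By Lemma 1 we may then perturb $(a,b)$ so that $ab\neq0$ and $f$ has two distinct zeros. Such an $f$ is a multiple of some $f_\lambda$ composed with an affine map. □

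Case (i) contains the methods of Newton, Halley and Chebyshev, and case (iii) contains the three methods listed after (3). Case (ii) contains Jarratt's method, $H=(3+\mu)/(6-2\mu)$. It also contains every member of (2), because

$$
(1-\sigma)H_\gamma=1-\tfrac14\sigma+\tfrac38\sigma^2+\big(\gamma-\tfrac98\big)\sigma^3
$$

is neither a square nor a cube. It vanishes at $\sigma=1$ only for $\gamma=0$, when all its zeros are simple.

## 3. Complex Stability Analysis for Random Coefficients

### 3.1. Number of Strange Attractors

We examine $p$ near the unit circle through the functions

$$
F_\theta(\zeta)=d^{-1/2}\,p\big(e^{i\theta}(1+\zeta/d)\big).
$$

By the Scaling Theorem, $T_{F_\theta}$ is affinely conjugate to $T_p$. The law of $F_\theta$ does not depend on $\theta$. Each $F_\theta(\zeta)$ is a sum of independent centred subgaussian variables, with variance bounded for bounded $\zeta$. By subharmonicity,

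$$
\mathbb E\|F_\theta\|_M^{10}\le C_M .\tag{4}
$$

By (4), Montel's theorem and the central limit theorem, $F_\theta$ converges in law to the Gaussian entire function

$$
F_\infty(\zeta)=\int_0^1e^{t\zeta}\,dB_t,
$$

where $B$ is a complex Brownian motion. The support of this law is the closure of its Cameron–Martin space [2], which consists of the functions $\int_0^1e^{t\zeta}\varphi(t)\,dt$ with $\varphi\in L^2$. The closure contains $e^{t\zeta}$ for $0\le t\le1$. Differentiating in $t$ at zero shows that it contains all polynomials. Hence *every nonempty open set of entire functions contains $F_\infty$ with positive probability.*

We also need a deterministic inequality. Let $q=\sum_{k=0}^d b_kz^k$, and define $Q_\theta$ from $q$ as $F_\theta$ was defined from $p$. If a finite set $\Theta$ has at most $m$ points in each arc of length $1/d$, then

$$
\sum_{\theta\in\Theta}\|Q_\theta\|_M^2\le C_M\,m\sum_k|b_k|^2 .\tag{5}
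$$

Indeed, $\|Q_\theta\|_M^2$ is at most $d/\pi$ times the integral of $|q|^2$ over the disk $D(e^{i\theta},(M+1)/d)$. These disks overlap at most $C_Mm$ times. They lie in an annulus over which the integral of $|q|^2$ is at most $C_Md^{-1}\sum|b_k|^2$.

Put $\theta_j=2\pi j/d$ for $1\le j\le d$, and let $\operatorname{dist}_M$ denote distance in $\|\cdot\|_M$.

**Lemma 2.** *Let $\mathcal K$ be a nonempty compact set of entire functions, let $M,\delta>0$, and put $\beta=\mathbb P(\operatorname{dist}_M(F_\infty,\mathcal K)<\delta/2)>0$. With probability at least $1-e^{-cd}$, at least $\beta d/2$ indices $j$ satisfy $\operatorname{dist}_M(F_{\theta_j},\mathcal K)<\delta$.*

**Proof.** Let $\phi(f)$ be the number $2-2\operatorname{dist}_M(f,\mathcal K)/\delta$ truncated to $[0,1]$, and let $X=\sum_j\phi(F_{\theta_j})$. Convergence in law gives $\mathbb EX\ge3\beta d/4$. By (5) and the Cauchy–Schwarz inequality, $X$ is $C\sqrt d$-Lipschitz in the coefficients. Theorem 2 gives $\mathbb P(X\le\beta d/2)\le e^{-cd}$. □

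**Theorem 5.** *For every scheme there is $c>0$ with the following property. If $p$ has random coefficients and large degree $d$, then $T_p$ has at least $cd$ strange attracting cycles with probability at least $1-e^{-cd}$. In particular, the scheme is stable on $p$ with probability at most $e^{-cd}$.*

**Proof.** Take the polynomial $\Phi$ of Theorem 3 and the numbers $M,\delta$ of Lemma 1(iii). Apply Lemma 2 with $\mathcal K=\{\Phi\}$. Each index obtained gives a trap of $p$ inside $D(e^{i\theta_j},M/d)$, and these disks have bounded overlap. □

The order $d$ cannot be improved in general. Newton's method has at most $d-2$ free critical points when the roots are simple, and hence at most $d-2$ strange attracting cycles.

### 3.2. Parameter Plane

We now allow the parameter to be chosen after the polynomial is known. Consider class (1) with weights $H_\gamma=H_0+\gamma P$, where

$$
\begin{gathered}
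H_0,\ P\text{ are rational and finite at }1\text{ and }e^{2/3},\qquad H_0(1)=1,\\
P\text{ has a zero of exact order three at }1,\qquad P(e^{2/3})\ne0 .
\end{gathered}\tag{6}
$$

Every four-term family has this form. In that case $P$ is a nonzero multiple of the divided difference of $k\mapsto\mu^k$ at $k_0,\dots,k_3$. For $\mu>0$ this difference equals $\frac16\mu^\kappa\log^3\mu$, with $\kappa$ between the extreme exponents, and (6) follows.

**Theorem 6.** *Fix a family satisfying (6), and let $p$ have random coefficients and large degree $d$. With probability at least $1-d^{-1/8}$, the member $H_\gamma$ has a strange attracting cycle on $p$ for every $\gamma\in\mathbb C$.*

**Proof.** Rescale $\gamma$ so that $P(\mu)\sim(\mu-1)^3$. We treat three ranges of $\gamma$.

*Large parameters.* At infinity,

$$
T_p(x)=\big(1-H_\gamma(\mu_d)/d\big)x+O(1),\qquad \mu_d=\Big(1-\frac2{3d}\Big)^{1-d}\to e^{2/3}.
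$$

Thus there is $C_1$ such that infinity is attracting for every $p$ of degree $d$ when $|\gamma|\ge C_1d$.

*Bounded parameters.* Fix $\Gamma>0$. For each $\gamma_0$, Theorem 3 gives a polynomial $\Phi$ with a trap. The proof of Lemma 1(iii) shows that the trap persists when both $\Phi$ and $\gamma_0$ are perturbed. Finitely many of the resulting neighbourhoods of parameters cover $|\gamma|\le\Gamma$. By Lemma 2, all these members have a trap on $p$, except with probability $Ce^{-cd}$.

*Intermediate parameters.* Here the attractor is created by a root that is almost an inflection point. Let $\varepsilon\ne0$ be a small complex number, and suppose that $\Phi(\zeta)=\sum c_m\zeta^m$ satisfies

$$
\Big|\frac{c_0}{\varepsilon}\Big|,\ \ |c_1-1|,\ \ \Big|\frac{c_2}{\varepsilon}+\frac74\Big|,\ \ \Big|c_3-\frac12\Big|\ \le\ \delta,\qquad \|\Phi\|_1\le2|\varepsilon|^{-1/2}.\tag{7}
$$

For $|Z|\le3$,

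$$
f(Z):=\frac{\Phi(\varepsilon Z)}{\varepsilon}=\frac{c_0}{\varepsilon}+c_1Z+\varepsilon^2\Big(\frac{c_2}{\varepsilon}Z^2+c_3Z^3+O(|\varepsilon|^{1/2})\Big).
$$

Assume that $|\gamma\varepsilon^6-1|\le\delta$, and let $\delta$ and $\varepsilon$ tend to zero. Uniformly near $Z=1$, we have $u\to Z$, $y\to Z/3$ and $(\mu-1)/\varepsilon^2\to(4Z^2-7Z)/3$. Therefore

$$
T_f(Z)\longrightarrow Z^4\Big(\frac{7-4Z}{3}\Big)^3 .
$$

The limit has a superattracting fixed point at $Z=1$, and $f(1)\to1$. We can thus fix small $\delta$ and $\varepsilon_0$ such that, for $|\varepsilon|\le\varepsilon_0$, condition (7) gives a strange attracting fixed point for every $\gamma$ with $|\gamma\varepsilon^6-1|\le\delta$.

If $\Gamma$ is large, the range $\Gamma\le|\gamma|\le C_1d$ is covered by $O(\log d)$ such disks of parameters, with $cd^{-1/6}\le|\varepsilon|\le\varepsilon_0$. It remains to show that, for each of these $\varepsilon$, some $F_\theta$ is very likely to satisfy (7).

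The Taylor coefficients of $F_0$ are $c_m=d^{-1/2}\sum_ka_k\binom kmd^{-m}$. We claim that the density of $(c_0,\dots,c_3)$ converges uniformly to a nondegenerate Gaussian density. For $\tau\in\mathbb C^4$, the number $\sum_m\bar\tau_m\binom kmd^{-m}$ is uniformly close to a polynomial of degree at most three in $k/d$. Hence it has modulus at least $c|\tau|$ for at least half of the indices $k$. The characteristic function of $a_k$ at $s$ has modulus at most $(1+c|s|^2)^{-1/2}$. That of $(c_0,\dots,c_3)$ is therefore bounded by $(1+c|\tau|^2/d)^{-d/4}$. Dominated convergence and Fourier inversion prove the claim.

So the first four conditions in (7) have probability comparable to $|\varepsilon|^4$, also with $\delta/2$ in place of $\delta$. By (4), $\mathbb P(\|F_0\|_1>|\varepsilon|^{-1/2})\le C|\varepsilon|^5$, which is negligible in comparison if $\varepsilon_0$ is small.

Choose $0\le\phi\le1$ supported on the functions satisfying (7), equal to one when (7) holds with its right-hand sides halved, and $C/|\varepsilon|$-Lipschitz for $\|\cdot\|_1$. Let $X=\sum\phi(F_\theta)$, where $\theta$ runs over $\lceil d/|\varepsilon|\rceil$ equally spaced angles. Let $\Theta$ be the set of those angles for which $F_\theta$ satisfies (7). Then

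$$
\mathbb EX\ge cd|\varepsilon|^3,\qquad \mathbb E|\Theta|\le Cd|\varepsilon|^3 .
$$

If $\theta\in\Theta$, then $|F_\theta(\zeta)|\ge|\zeta|/2-|\varepsilon|$ for $|\zeta|\le|\varepsilon|^{1/6}/4$. Another $\theta'\in\Theta$ satisfies $|F_\theta(\zeta)|=|F_{\theta'}(0)|\le|\varepsilon|$ at $\zeta=d(e^{i(\theta'-\theta)}-1)$. Thus either $|\zeta|\le4|\varepsilon|$ or $|\zeta|>|\varepsilon|^{1/6}/4$. It follows that $\Theta$ has at most $C|\varepsilon|^{-1/6}$ points in each arc of length $1/d$.

Only angles in $\Theta$ contribute to $\nabla X$. By (5) and the Cauchy–Schwarz inequality,

$$
|\nabla X|^2\le C|\varepsilon|^{-2}\,|\Theta|\,|\varepsilon|^{-1/6}.
$$

Theorem 2 and Chebyshev's inequality now give

$$
\mathbb P(X=0)\le\frac{C}{d\,|\varepsilon|^{31/6}}\le Cd^{-5/36}.
$$

Since $5/36>1/8$, summing over the $O(\log d)$ values of $\varepsilon$ finishes the proof. □

In the colouring of [4], the unified parameter plane of such a polynomial is entirely black. By a union bound, with probability tending to one this happens at once for all 330 families tabulated there.

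### 3.3. Dynamical Planes

The traps of Theorem 5 have diameter $O(1/d)$, so their basins could conceivably have negligible area. We show that this is not so.

Suppose that $0$ is ordinary for $e^z$. Then $T_{\exp}(z)=z-h$, with $h=W[e^{-s}]$. For a polynomial of degree $d$ we have $T_p(z)\sim(1-h_d/d)z$ at infinity, where $h_d=W[(1-s/d)^d]\to h$. If $\operatorname{Re}h<0$, infinity is attracting in every large degree, so we consider $\operatorname{Re}h>0$.

The methods of Newton, Halley and Chebyshev have $h=1$, $2$ and $3/2$. Those of Jarratt, Ostrowski, Chun and Kung–Traub also have $h>0$. For family (2), $h\approx1.631+0.224\gamma$, which is positive for the seven members selected in the numerical comparison of [4].

**Theorem 7.** *Suppose that $0$ is ordinary for $e^z$ and that $\operatorname{Re}h>0$. There is $c>0$ such that, for $p$ with random coefficients and with probability tending to one as $d\to\infty$, the seeds in $|z|<2$ attracted by strange cycles of $T_p$ have area at least $c$.*

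**Proof.** We transport the basins of the traps away from the unit circle along backward orbits. We use the coordinate $z=e^{i\theta+w/d}$ and the functions

$$
\widetilde F_\theta(w)=d^{-1/2}p(e^{i\theta+w/d})=F_\theta\big(d(e^{w/d}-1)\big).
$$

*Step 1. Along the ray through $h$, the function is close to an exponential.* For $R=2^m$, let $U_m$ be the closed $R^{3/4}$-neighbourhood of the segment $[hR,2hR]$. Call $\Phi$ *$m$-regular* if

$$
|\Phi'-\Phi|<R^{-3/4}|\Phi|\quad\text{on }U_m .
$$

We claim that, for $\Phi=F_\infty$, and for $\Phi=\widetilde F_\theta$ with $2^m\le d$,

$$
\mathbb P(\Phi\text{ is not }m\text{-regular})\le C\,2^{-m/20}.\tag{8}
$$

We may assume that $m$ is large. Put $Y=e^{-w}\Phi$. Its variance is $\int_0^1e^{-2t\operatorname{Re}w}dt$ in the first case and $d^{-1}\sum_{k=0}^de^{-2k\operatorname{Re}w/d}$ in the second. It is comparable to $1/R$ within distance $R\operatorname{Re}h/2$ of the segment. Subharmonicity and Cauchy's estimates give $\mathbb E\max_{U_m}|Y'|^2\le CR^{-3}$. Hence $|Y'|\le R^{-1.45}$ on $U_m$, except with probability $CR^{-0.1}$.

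The law of $Y(w)$ is rotation invariant and log-concave. The density of such a planar law is at most an absolute constant divided by its variance [12]. So $\mathbb P(|Y(w)|<R^{-0.65})\le CR^{-0.3}$. Apply this at $O(R^{1/4})$ points of the segment, spaced at most $R^{3/4}$ apart. Except with probability $CR^{-0.05}$, we obtain

$$
|Y|\ge R^{-0.65}-CR^{-0.7}\ge R^{-0.65}/2\quad\text{on }U_m .
$$

Then $|Y'/Y|\le2R^{-0.8}<R^{-3/4}$, which proves (8).

*Step 2. Backward orbits.* Suppose that $\widetilde F_\theta$ is $m$-regular for $m_0\le m\le\log_2d$, where $m_0$ exceeds a constant depending on the scheme. Let $2^{m_0}\le x\le d$ and $|w-hx|<x^{3/4}/2$. At $z=e^{i\theta+w/d}$, and for bounded $s$,

$$
\frac{p(z(1+s/d))}{p(z)}=e^s\big(1+O(x^{-3/4})\big).
$$

By Lemma 1(i) and the Scaling Theorem, $z$ is ordinary, and in the coordinate $w$ the map $T_p$ is

$$
S(w)=w-h+O(x^{-3/4}).
$$

Cauchy's estimate gives $S'=1+O(x^{-3/2})$ for $|w-hx|<x^{3/4}/4$. So $S$ has an inverse branch $w+h+O(x^{-3/4})$ on $|w-hx|<x^{3/4}/8$.

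Fix $x_0\ge2^{m_0}$ and compose these branches for $x=x_0,x_0+1,\dots$. On the disk $\Delta(x_0)=D(hx_0,\sqrt{x_0})$ we obtain branches $\psi_n$ of $S^{-n}$, for $0\le n\le d-x_0$, with

$$
\psi_n(w)=w+nh+O\big((x_0+n)^{1/4}\big),\qquad |\psi_n'-1|\le\tfrac12 .\tag{9}
$$

The first estimate keeps each image inside the domain of the next branch. The second follows from the convergence of $\sum x^{-3/2}$, and it makes $\psi_n$ univalent. If $F_\infty$ is $m$-regular for all $m\ge m_0$, the same argument gives (9) for $S=T_{F_\infty}$ and every $n$.

*Step 3. In the limit, the ray feeds a trap.* By Theorem 3 and Lemma 1, $F_\infty$ has a trap with positive probability. By (8) and the Borel–Cantelli lemma, it is almost surely $m$-regular for all $m$ from some $m_0$ on. Fix a realization with both properties. Put $S=T_{F_\infty}$ and $x_0=2^{m_0}$, with $m_0$ large, and choose a closed trapped disk $\overline D(b,r)$.

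We claim that, for large $n$, some point of $\Delta(x_0+n)$ is sent by $S^n$ into $D(b,r)$ through ordinary points. By Lemma 1(ii), and since $S$ is nonconstant, the first $n$ iterates pass through ordinary points outside a closed countable set of seeds. Such sets are removable for bounded holomorphic functions. If the claim fails for $n$, then $1/(S^n-b)$ extends holomorphically to $\Delta(x_0+n)$ and is bounded by $1/r$.

By (9), the point $w_n=\psi_n(hx_0)$ lies within $O(n^{1/4})$ of the centre of this disk. The derivative of $1/(S^n-b)$ at $w_n$ is therefore $O(n^{-1/2})$. On the other hand, $S^n(w_n)=hx_0$ and $|(S^n)'(w_n)|\ge2/3$, so that derivative is bounded away from zero. This proves the claim.

Thus $\Delta(x_0+n)$ contains a closed trapped disk with rational centre and radius. There are only countably many choices involved. Hence there are nonrandom integers $m_0$ and $x_1\ge2^{m_0}$, with $m_0$ as large as Step 2 requires, and a nonrandom closed disk $\Delta\subset\Delta(x_1)$, such that the following event has positive probability:

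$$
\Delta\text{ is trapped for }F_\infty,\quad\text{and }F_\infty\text{ is }m\text{-regular for all }m\ge m_0 .
$$

Choose a compact set $\mathcal K$ of functions with these two properties such that $\beta_0=\mathbb P(F_\infty\in\mathcal K)>0$.

*Step 4. Counting area.* Call $j$ *good* if $\Delta$ is trapped for $F_{\theta_j}$ and $\widetilde F_{\theta_j}$ is $m$-regular for $m_0\le m\le\log_2d$.

Fix $m_1>m_0$. Trapping and regularity for $m_0\le m\le m_1$ are open conditions, and $d(e^{w/d}-1)\to w$ locally uniformly. So there are $M,\delta$ such that, for large $d$, these conditions hold whenever $\operatorname{dist}_M(F_{\theta_j},\mathcal K)<\delta$. By Lemma 2, this happens for at least $\beta_0d/2$ indices, with probability tending to one.

By (8), the expected number of indices for which regularity fails at some $m>m_1$ is at most $Cd\,2^{-m_1/20}$. Apply Markov's inequality, and let first $d$ and then $m_1$ tend to infinity. With probability tending to one, at least $\beta_0d/4$ indices are good.

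Let $\Delta'$ be the disk concentric with $\Delta$ of half its radius. For good $j$ and $0\le n\le c_1d$, put

$$
A_{j,n}=\{e^{i\theta_j+w/d}:\ w\in\psi_{j,n}(\Delta')\},
$$

where $\psi_{j,n}$ is the branch of Step 2 on $\Delta(x_1)$ for the angle $\theta_j$. Every point of $A_{j,n}$ converges to a trap. By (9), $A_{j,n}$ has area at least $c/d^2$, and it lies in $|z|<2$ if $c_1$ is small.

Suppose that $z\in A_{j,n}\cap A_{j',n'}$ with $n\le n'$. Then $T_p^n(z)\in A_{j,0}\cap A_{j',n'-n}$. Comparing moduli by means of (9) gives $n'-n=O(1)$. Comparing arguments then gives $j-j'=O(1)$ modulo $d$. So the sets $A_{j,n}$ have bounded overlap. There are at least $cd^2$ of them, and their union has area bounded below. □

## 4. Stability Analysis for Random Roots

Random coefficients place most roots near the unit circle. Instability is also typical when the roots are spread over a region, as in the model of [1].

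Let $p=\prod_{j=1}^d(z-\xi_j)$, where the $\xi_j$ are independent and have a bounded, compactly supported planar density $\rho$. Put

$$
G(z)=\int\frac{\rho(\xi)}{z-\xi}\,dA(\xi),
$$

and let $N_d$ be the number of strange attracting cycles of $T_p$.

**Theorem 8.** *Suppose that some $f_\lambda$ has a trap, as happens for all the schemes of Theorem 4.*

*(i) $N_d\to\infty$ in probability. In particular, the probability of stability tends to zero.*

*(ii) If $\rho$ is also continuous and positive near the zeros of $G$, as it is for the uniform law on a disk, then $\mathbb P(N_d\ge c\log d)\ge1-d^{-c}$ for large $d$. The constant $c>0$ depends only on the scheme.*

**Proof.** *Step 1. An inequality for $G$.* The function $G$ is Hölder continuous of exponent $1/2$ and lies in $W^{1,2}_{\rm loc}$. It satisfies $\bar\partial G=\pi\rho$, and $zG(z)\to1$ at infinity. In particular, $\rho=0$ almost everywhere on $\{G=0\}$.

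Take a large closed disk $D$, containing the support of $\rho$ in its interior, such that $G$ has winding number $-1$ on $\partial D$. Choose $r_0$ with $2r_0<\min_{\partial D}|G|$ and $\int_{\{|G|\le2r_0\}}\rho\le1/2$. In case (ii), we also require $\rho$ to be continuous and positive on $D\cap\{|G|\le2r_0\}$.

Let $\varphi\ge0$ be continuous and supported in $|w|<r_0$. If $\rho$ is smooth, the degree formula gives

$$
\int\varphi=\int_D\varphi(G)\big(|\bar\partial G|^2-|\partial G|^2\big)\le\pi^2\int_D\varphi(G)\rho^2 .
$$

By mollifying $\rho$, the inequality between the outer terms holds in general. Approximating $|w|^{-2}$ on an annulus from below, we obtain

$$
\int_{\{r_1<|G|<r_2\}}\frac{\rho^2}{|G|^2}\ \ge\ \frac2\pi\log\frac{r_2}{r_1},\qquad 0<r_1<r_2\le r_0 .\tag{10}
$$

*Step 2. Close pairs of roots create traps.* By Lemma 1 there are a closed disk $\Lambda\subset\mathbb C\setminus\{0\}$ and numbers $M,\delta$ with the following property: if $\lambda\in\Lambda$ and $\|f-f_\lambda\|_M<\delta$, then $f$ has a trap in $|z|<M$.

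Put $\ell=d^{-0.6}$ and $\chi(z)=\bar z/\max(|z|,\ell/5)^2$. The variables $\chi(x-\xi_j)$ are bounded by $5/\ell$, have variance $O(\log d)$, and have mean $G(x)+O(\ell)$. Also, $\chi$ is $C\ell^{-2}$-Lipschitz. Bernstein's inequality on a net of polynomial size gives

$$
\sup_{x\in D}\Big|\sum_j\chi(x-\xi_j)-d\,G(x)\Big|\le d^{0.7},\tag{11}
$$

except with probability $\exp(-cd^{0.1})$.

Let $r$ be a small fixed number in case (i), and let $r=d^{-1/4}$ in case (ii). From a grid of squares $Q$ of side $\ell$, retain those whose centres $z_Q\in D$ satisfy $r\le|G(z_Q)|\le r_0$. Let $Q'$ be the concentric square of side $\ell/2$. Call $Q$ *good* if it contains exactly two roots and they can be labelled $\xi,\xi'$ so that

$$
\xi\in Q',\qquad \lambda:=d\,G(z_Q)(\xi'-\xi)\in\Lambda .
$$

In that case $|\xi'-\xi|\le Cd^{-3/4}$. Write $p(x)=(x-\xi)(x-\xi')q(x)$. If $|x-\xi|\le M|\xi'-\xi|$, all roots of $q$ are at distance at least $\ell/5$ from $x$. By (11) and the Hölder continuity of $G$,

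$$
\frac{q'(x)}{q(x)}=d\,G(z_Q)+O(d^{0.7})=d\,G(z_Q)\big(1+o(1)\big).
$$

Thus a constant multiple of $p(\xi+(\xi'-\xi)z)$ is within $o(1)$ of $f_\lambda$ in $\|\cdot\|_M$. When (11) holds, every good square therefore contains a trap.

*Step 3. Counting good squares.* First replace the roots by a Poisson process of intensity $d\cdot\rho$. The squares are then independent. Since $d\ell^2\to0$,

$$
\mathbb P(Q\text{ is good})\ge\Big(\frac12+o(1)\Big)\int_{Q'}\int_{\{v:\,G(z_Q)v\in\Lambda\}}\rho(x)\,\rho(x+v/d)\,dA(v)\,dA(x).
$$

Sum over $Q$. In case (i), continuity of translations in $L^1$ lets us replace $\rho(x+v/d)$ by $\rho(x)$, and the indicator function of the union of all the inner squares of the grid tends weakly to $1/4$. In case (ii), both $\rho$ and $G$ vary by a factor $1+o(1)$ on each retained square. In both cases the retained squares cover $D\cap\{2r<|G|<r_0/2\}$. By (10), the expected number $\nu$ of good squares satisfies

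$$
\nu\ge\Big(\frac{\operatorname{area}\Lambda}{4\pi}+o(1)\Big)\log\frac{r_0}{4r}.
$$

By Chernoff's inequality, fewer than $\nu/2$ squares are good with probability at most $e^{-\nu/8}$.

The original model is the Poisson process conditioned to have $d$ points, an event of probability comparable to $d^{-1/2}$. The number of points outside the retained squares is an independent Poisson variable of mean at least $d/2$. Each of its values has probability $O(d^{-1/2})$. Conditioning therefore multiplies our bound by at most an absolute constant.

Letting $d\to\infty$ and then $r\to0$ proves (i). The choice $r=d^{-1/4}$ proves (ii). □

## 5. Conclusions

The failures of general convergence guaranteed by McMullen's theorem are the typical case in high degree. For every fixed scheme in the sense of Section 2, the polynomials on which it is stable occupy an exponentially small part of the ball or polydisk of coefficients, whatever its behaviour on quadratics. In a four-term optimal family, stability can almost never be recovered by tuning the parameter to the polynomial. For schemes defined on $e^z$ with $\operatorname{Re}h>0$, Newton's method included, a fixed positive proportion of the seeds in $|z|<2$ fails on most polynomials.

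We have not estimated the constants. They may be very small, which would be consistent with the success of these methods in experiments. For random roots we have counted strange attractors, and we make no claim about the area of their basins. Methods with memory, methods that are not scale invariant, and algorithms whose formula changes with the degree are not covered.

The results do not exclude that a member which is stable on quadratics fails less often than another. They show that, in high degree, such a comparison has to rest on the size of the strange basins, since on most polynomials every member has them.

## References

1. T. Bilarev, M. Aspenberg, D. Schleicher, *On the speed of convergence of Newton's method for complex polynomials*, Math. Comp. **85** (2016), 693–705.
2. V.I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.
3. B. Campos, J. Canela, P. Vindel, *Dynamics of Newton-like root finding methods*, arXiv:2501.04645.
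4. A. Cordero, J.A. Reyes, J.R. Torregrosa, M.P. Vassileva, *Design, convergence and stability analysis of a new parametric class of fourth-order optimal iterative schemes for solving nonlinear equations*, Preprints (2023), doi:10.20944/preprints202312.0872.v1.
5. J.H. Curry, L. Garnett, D. Sullivan, *On the iteration of a rational function: computer experiments with Newton's method*, Comm. Math. Phys. **91** (1983), 267–277.
6. T. Grabbel, N. Srkalovic, D. Schleicher, *The Ehrlich–Aberth root finder is not generally convergent*, arXiv:2611.02143.
7. B. Hanin, *Pairing of zeros and critical points for random polynomials*, Ann. Inst. H. Poincaré Probab. Statist. **53** (2017), 1498–1511.
8. M. Hurley, *Multiple attractors in Newton's method*, Ergodic Theory Dynam. Systems **6** (1986), 561–569.
9. I. Ibragimov, O. Zeitouni, *On roots of random polynomials*, Trans. Amer. Math. Soc. **349** (1997), 2427–2441.
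10. Z. Kabluchko, H. Seidel, *Distances between zeroes and critical points for random polynomials with i.i.d. zeroes*, arXiv:1807.02140.
11. M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
12. L. Lovász, S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms **30** (2007), 307–358.
13. C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. **125** (1987), 467–493.
14. F. Nazarov, M. Sodin, *On the number of nodal domains of random spherical harmonics*, Amer. J. Math. **131** (2009), 1337–1357.
15. B. Reinke, D. Schleicher, M. Stoll, *The Weierstrass root finder is not generally convergent*, arXiv:2004.04777.
16. D. Schleicher, R. Stoll, *Newton's method in practice: finding all roots of polynomials of degree one million efficiently*, arXiv:1508.02935.
17. S. Smale, *The fundamental theorem of algebra and complexity theory*, Bull. Amer. Math. Soc. **4** (1981), 1–36.
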